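Claude

*Autonomous unpublished manuscript*

Statistics

# Exact minimax constants for distance-based functional regression with Gaussian marginals under α-mixing

**Abstract**

The functional kernel estimator of $r(x)$ uses the curves only through their distances to $x$. We compute the exact asymptotic minimax $\mathbb L^q$ error, $1\le q<\infty$, among all estimators with this property. Each curve is Gaussian in a Hilbert space, with power-law eigenvalues, and $x$ is a typical point. The sample is arithmetically α-mixing, the conditional law of the noise is unknown, and $r$ lies in a Hölder ball of order $k>1$. We also determine which constants a single such estimator can attain along an increasing sequence of orders. Adapting to all integer orders $k\ge2$ costs exactly a factor 2.

**Résumé**

**Constantes minimax exactes en régression fonctionnelle fondée sur les distances.** Nous calculons un équivalent du risque minimax $\mathbb L^q$, en un point typique, des estimateurs n'utilisant que les réponses et les distances à ce point. Les courbes sont arithmétiquement α-mélangeantes, de loi marginale gaussienne à spectre polynomial. La régression est höldérienne d'ordre $k>1$ et la loi conditionnelle du bruit est inconnue. Nous obtenons aussi le coût exact de l'adaptation à une suite d'ordres.

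## 1. Introduction

Let $Y=r(X)+\epsilon$, where $Y$ is real and $X$ belongs to a separable Hilbert space $E$. From a stationary sample $(X_i,Y_i)_{i\le n}$, the value of $r$ at $x\in E$ is usually estimated by
$$\hat r(x)=\frac{\sum_{i=1}^nY_iK(D_i/h_n)}{\sum_{i=1}^nK(D_i/h_n)},\qquad D_i=\|X_i-x\|.$$
Following Ferraty, Mas and Vieu [7], Delsol [5] obtained confidence bands and $\mathbb L^q$ errors for $\hat r(x)$, with explicit constants, under α-mixing.

We ask how small the error can be made with the same information. Call an estimator *distance-based* if it is a measurable function of $(D_i,Y_i)_{i\le n}$. This covers signed kernels, nearest neighbours, local polynomials in the distance and the bandwidth combinations of [1].

For the Gaussian laws and Hölder balls of Section 2, we find the minimax error in this class together with its constant. For independent Brownian curves in $L^2[0,1]$, almost every $x$, and $r$ of order $k>1$ with gradient bounded by one, it is equivalent to
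$$\frac14\sqrt{\frac{3\pi}{(k-1)\log n\,\log\log n}}.$$
Smoothness, arithmetic mixing and adaptation all leave the order of the error unchanged, so their effects appear only in the constant. The proofs are in the Appendix.

## 2. Notation and main assumptions

The variable $X$ is centred Gaussian. Its covariance has an orthonormal eigenbasis $(e_j)$ with eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$. Put $x_j=\langle x,e_j\rangle$ and $F(h)=\mathbb P(\|X-x\|\le h)$. For some $\lambda>0$, $b>1$ and $0<\eta<1/2$, we assume
$$\lambda_j=\lambda j^{-b}\big(1+\mathrm O(j^{-\eta})\big),\tag{1}$$
$$\sum_{j\le J}x_j^2/\lambda_j=J\big(1+\mathrm O(J^{-\eta})\big).\tag{2}$$
By the law of the iterated logarithm, (2) holds for almost every $x$ under the law of $X$.

Fix $H\ge2$. For real $k>1$ let $\underline k=\lceil k\rceil-1$. The ball $\mathcal C_k$ consists of the $\underline k$ times Fréchet differentiable operators with $|r(x)|\le H$ and, everywhere on $E$,
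$$\|Dr\|\le1,\quad\|D^lr\|\le H\ \ (2\le l\le\underline k),\quad\|D^{\underline k}r(\xi)-D^{\underline k}r(\xi')\|\le H\|\xi-\xi'\|^{k-\underline k}.\tag{3}$$
Fix also $p\ge2$, $a>0$ and $0\le\nu\le1$. The assumptions on the noise and on the strong mixing coefficients are of the kind used in [5]:
$$\mathbb E[\epsilon\mid X]=0,\qquad\mathbb E[|\epsilon|^p\mid X]\le H,\tag{4}$$
$$\alpha(i)\le Hi^{-a},\qquad\mathbb P(D_i\le h,\ D_j\le h)\le HF(h)^{1+\nu}\quad(i\ne j,\ h>0).\tag{5}$$
For $\nu=0$ the last condition is void.

Let $\mathcal P_k$ be the set of strictly stationary models with this marginal law for $X$, with $r\in\mathcal C_k$, and satisfying (4) and (5). The curves need not be jointly Gaussian. Let $\mathcal P_\infty$ be the subset where $r$ is affine. For $1\le q<\infty$ write
$$\mathcal R_n(\tilde r,k)=\sup_{\mathcal P_k}\big(\mathbb E|\tilde r-r(x)|^q\big)^{1/q}.$$

The results involve the constants
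$$\gamma=1-\frac1b,\qquad\kappa=\frac{\lambda^{1/b}}{b-1},\qquad A=\kappa(2-\gamma)\Gamma(1+\gamma)\Gamma(1-\gamma),$$
$$C_k=(k-1)^{-\gamma},\qquad\omega=\min\Big\{1,\frac a{(a+1)(1-\nu)}\Big\}\quad(\omega=1\text{ if }\nu=1),$$
and the sequences
$$T_n=\Big(\frac{2\omega\log n}{(b-1)A}\Big)^b,\qquad\delta_n=\sqrt{AT_n^{-\gamma}},\qquad v_n=\sqrt{\frac{\Gamma(1+\gamma)}{(2-\gamma)\Gamma(1-\gamma)}}\ \delta_n\Big(\frac\pi{\log(1/\delta_n)}\Big)^\gamma.$$
The radius $\delta_n$ is the critical one: Lemma A.1 gives, for fixed $t>0$,
$$\log F(t\delta_n)\sim-\omega t^{-2/(b-1)}\log n.\tag{6}$$

## 3. Exact minimax $\mathbb L^q$ errors

**Theorem 3.1.** *Assume* (1) *and* (2)*. Let $k>1$ and $1\le q<\infty$.*

(i) *With the infimum taken over distance-based estimators,*
$$\inf_{\tilde r}\mathcal R_n(\tilde r,k)\sim C_kv_n.$$

(ii) *Every sequence of distance-based estimators satisfies*
$$\mathcal R_n(\tilde r,k)+\mathcal R_n(\tilde r,\infty)\ge(2-\mathrm o(1))C_kv_n.$$

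*If only independent samples are allowed, both statements hold with $\omega=1$.*

**Remark.** The constant does not depend on $q$, $p$ or $H$. Dependence multiplies it by $\omega^{-(b-1)/2}$, and so costs nothing if and only if $\nu(a+1)\ge1$. By (ii), an estimator that is asymptotically minimax on $\mathcal P_k$ already reaches its maximal error on affine operators.

The minimax error is attained by a signed mixture of kernel estimators. Let $\hat r_\theta$ be the ratio $\sum_iY_ie^{-\theta D_i^2/2}/\sum_ie^{-\theta D_i^2/2}$, clipped to $[-\log n,\log n]$. With $J_\gamma$ the Bessel function, and given $T,M>0$, set
$$j_\gamma(y)=\Gamma(1+\gamma)(2/y)^\gamma J_\gamma(y),\qquad G(w)=e^{-w^2}j_\gamma(2Mw/\pi).$$
Define a signed measure $\mu$ on $(0,T]$ by
$$\int\Psi\,\mathrm d\mu=-\frac2\pi\int_0^\infty\Psi\Big(\frac T{\cosh^2u}\Big)\operatorname{Im}G\Big(u+\frac{i\pi}2\Big)\tanh u\,\mathrm du.\tag{7}$$
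The estimator is $\tilde r_k=\int\hat r_\theta\,\mathrm d\mu(\theta)$, with
$$T=(1-\varepsilon)T_n,\qquad M=(1-\varepsilon)(k-1)\log(1/\delta_n),\tag{8}$$
and $\varepsilon\to0$ slowly enough. It does not use the eigenvectors. Its negative weights are what allows it to beat $\hat r(x)$, as the next statement shows.

**Proposition 3.2.** *Assume* (1) *and* (2)*. Let $K\ge0$ be supported in $[0,1]$, let $h_n\to0$, and put $0/0=0$. Then*
$$\mathcal R_n(\hat r(x),\infty)\ge(1-\mathrm o(1))\,\delta_n/\sqrt{b+1}.$$

The maximal error of $\hat r(x)$ on $\mathcal P_k$ therefore exceeds that of $\tilde r_k$ by a factor of order at least $(\log\log n)^\gamma$.

## 4. Pointwise confidence bands

The proof of Theorem 3.1 also gives the length of confidence intervals that are valid uniformly on $\mathcal P_k$.

**Corollary 4.1.** *Assume* (1) *and* (2)*, and let $k>1$.*

(i) *For some $\varepsilon_n\to0$ and all large $n$,*
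$$\sup_{\mathcal P_k}\mathbb P\big(|\tilde r_k-r(x)|>(1+\varepsilon_n)C_kv_n\big)\le e^{-\sqrt{\log n}}.$$

(ii) *Suppose a distance-based interval covers $r(x)$ with probability at least $1-\alpha_0-\mathrm o(1)$, uniformly on $\mathcal P_k$. For each $t<1$ there is a sequence of models in $\mathcal P_k$, with $r=0$, under which its length exceeds $2tC_kv_n$ with probability at least $1-2\alpha_0-\mathrm o(1)$.*

## 5. Exact cost of adaptation

The estimator $\tilde r_k$ depends on $k$. The next result describes everything that can be achieved when $k$ is only known to lie in a given sequence.

**Theorem 5.1.** *Assume* (1) *and* (2)*, and let $1\le q<\infty$. Let $\mathcal K=\{k_1<k_2<\cdots\}\subset(1,\infty)$ be finite or infinite, and let $(c_k)_{k\in\mathcal K}$ be positive numbers. There is a sequence of distance-based estimators with*
$$\limsup_n\mathcal R_n(\tilde r,k)/v_n\le c_k\quad\text{for every }k\in\mathcal K$$
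*if and only if*
$$c_k+c_l\ge2(k-1)^{-\gamma}\quad\text{for all }k\le l\text{ in }\mathcal K.\tag{9}$$

In particular, the smallest $t$ for which the constants $c_k=tC_k$ are attainable is
$$t=2\Big/\Big(1+\Big(\frac{k_1-1}{\sup\mathcal K-1}\Big)^\gamma\Big).$$
It equals 2 when $\mathcal K$ is unbounded.

## 6. Conclusions and perspectives

The constants in [5] and [7] describe one estimator at one operator. Those above give the limit for every use of the same statistics, uniformly on a ball. Logarithmic rates in functional regression were studied by Mas [12] and by Chowdhury and Chaudhuri [4]. Birke and Greger [1] reduce the bias to order $h^2$ at a fixed operator, assuming that $s\mapsto\mathbb E[r(X)\mid\|X-x\|=s]$ is twice differentiable at zero. In our setting, no such correction has a uniform error $\mathrm O(\delta_n^{1+c})$ with $c>0$.

The closest lower bound that we know is due to Cattaneo, Titiunik and Yu [3]. They give a minimax rate for distance-based estimators along an irregular boundary in the plane. We know of no earlier exact constant for this class with Gaussian curves.

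Several ideas in the proofs are borrowed. The duality between estimation and optimal recovery is that of Donoho [6]. Saddle points are classical for small balls [11]. Theorem 5.1 uses intersections of intervals as in [8,10], and a comparison between two classes as in [2].

The lower bounds use the fact that (4) leaves the conditional law of the noise free. We do not know whether the constant is the same for Gaussian noise independent of $X$. They also do not apply to procedures that use the mutual distances $\|X_i-X_j\|$, such as global cross-validation or local linear fits in $E$.

## Appendix. Proofs

The letters $c,C$ denote positive constants that depend neither on $n$ nor on the model. Put $S=\|X-x\|^2/2$ and $s_n=\delta_n^2/2$.

### A.1. Conditional means given the distance

Let $\rho$ be the measure putting mass $x_j^2$ at $\lambda_j$ for each $j$. Abel summation in (1) and (2) gives
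$$\rho([0,t])=\kappa t^\gamma\big(1+\mathrm O(t^{\eta/b})\big)\quad(t\to0),\tag{10}$$
and the same expansion holds for $\sum_{\lambda_j\le t}\lambda_j$. For $\operatorname{Re}\zeta\ge0$ we have $\mathbb Ee^{-\zeta S}=e^{-\ell(\zeta)}$, where
$$\ell(\zeta)=\frac12\sum_j\Big(\log(1+\zeta\lambda_j)+\frac{\zeta x_j^2}{1+\zeta\lambda_j}\Big).$$
Integrate by parts and use (10) and the beta integral. Uniformly as $\zeta\to\infty$ in $\Sigma=\{|\arg\zeta|\le3\pi/4\}$, this yields
$$\sum_j\frac{x_j^2}{(1+\zeta\lambda_j)^2}\sim\frac{A\zeta^{-\gamma}}{b+1},\quad\ell\sim\frac{bA}2\zeta^{1/b},\quad\ell'\sim\frac A2\zeta^{-\gamma},\quad\ell''\sim-\frac{\gamma A}2\zeta^{-\gamma-1}.\tag{11}$$

For $\theta\ge0$ let $\mathbb P_\theta$ have density $W=e^{\ell(\theta)-\theta S}$. Under $\mathbb P_\theta$, the vector $X-x$ has the law that $V_\theta$ has under $\mathbb P$, where
$$V_\zeta=\sum_j\Big(\frac{\langle X,e_j\rangle}{\sqrt{1+\zeta\lambda_j}}-\frac{x_j}{1+\zeta\lambda_j}\Big)e_j.$$
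For an affine operator $U=\vartheta+\langle\beta,\cdot-x\rangle$ put
$$m(s)=\mathbb E[U(X)\mid S=s],\qquad R(\zeta)=\vartheta-\sum_j\frac{\beta_jx_j}{1+\zeta\lambda_j},\qquad R^*=\sup_\Sigma|R|.$$
Then $\mathbb E[U(X)e^{-\zeta S}]=R(\zeta)e^{-\ell(\zeta)}$.

**Lemma A.1.** *There is a sector $\Omega=\{0<|s|<s_*,\ |\arg s|<\gamma\pi/72\}$ on which $\ell'(z)=s$ has a solution $z=z(s)$, real for real $s$, with $z(s)\sim(A/2s)^{1/\gamma}$ as $s\to0$. The function $m$ extends holomorphically to $\Omega$, and for $0<t<1/2$,*
$$|m(s)-R(z)|\le C\sup_{|\zeta-z|\le t|z|}|R(\zeta)-R(z)|+CR^*\exp\big(-c_t|s|^{-1/(b-1)}\big).\tag{12}$$
*Here $s_*$, $C$ and $c_t>0$ do not depend on $U$, and $C$ does not depend on $t$. On compact subsets of $(0,\infty)$, $m$ and each of its derivatives are $\mathrm O(R^*)$. Finally,* (6) *holds.*

*Proof.* The solution $z$ exists by (11) and Rouché's theorem, and $|\arg z|\le\pi/36$ if $s_*$ is small. Let $f$ be the density of $S$. Fourier inversion gives
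$$f(s)m(s)=\frac1{2\pi i}\int_{i\mathbb R}R(\zeta)e^{\zeta s-\ell(\zeta)}\,\mathrm d\zeta,$$
and the same formula with $R=1$ gives $f$. The first summand of $S$ has a positive density on $(0,\infty)$, and the remaining sum charges every neighbourhood of zero. Hence $f>0$ on $(0,\infty)$, and differentiation under the integral proves the claim about compact sets.

By (11), the contour can be bent to the rays $\arg\zeta=\pm2\pi/3$. Both integrals are then holomorphic for $|\arg s|<\pi/6$. Move the vertex to $z$, so that $\zeta=z+|z|ye^{\pm2\pi i/3}$ with $y\ge0$.

Since $\log(1+\zeta\lambda_j)=\int_{1/\lambda_j}^\infty\frac\zeta{\zeta+u}\frac{\mathrm du}u$, we have $\ell(\zeta)=\int\frac\zeta{\zeta+u}\Pi(\mathrm du)$ for a positive measure $\Pi$ on $(0,\infty)$. The exponent is therefore $zs-\ell(z)+\Phi(\zeta)$, with
$$\Phi(\zeta)=\int\frac{u(\zeta-z)^2}{(z+u)^2(\zeta+u)}\,\Pi(\mathrm du).$$
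On the upper ray the argument of the integrand lies in $[11\pi/18,17\pi/12]$, where the cosine is at most $-1/4$. The lower ray is symmetric. Also $|\zeta+u|\le(1+y)|z+u|$. With $N=|z^2\ell''(z)|\asymp|s|^{-1/(b-1)}$, we obtain
$$\operatorname{Re}\Phi\le-\frac{Ny^2}{8(1+y)}.\tag{13}$$
For $y=\mathrm O(N^{-1/2})$ we have $\Phi\sim-\ell''(z)(\zeta-z)^2/2$. By dominated convergence,
$$\int e^\Phi\,\mathrm d\zeta\sim i\sqrt{-2\pi/\ell''(z)}.$$
Thus $f$ has no zero in $\Omega$ for small $s_*$. For real $s\to0$ we also get $\log f(s)\sim-(b-1)Az^{1/b}/2$, which gives (6) by integration.

By (13), $\int|e^\Phi||\mathrm d\zeta|\le C|z|N^{-1/2}$, and the part $y>t$ is at most $C|z|N^{-1/2}e^{-Nt^2/24}$. Splitting the numerator of
$$m(s)-R(z)=\int\big(R(\zeta)-R(z)\big)e^\Phi\,\mathrm d\zeta\Big/\int e^\Phi\,\mathrm d\zeta$$
at $y=t$ proves (12). ∎

### A.2. An extremal problem

For a signed measure $\mu$ on $[0,T]$, with total variation $\|\mu\|$, put $B_\mu(t)=\int(1+\theta t)^{-1}\mathrm d\mu(\theta)$. Put also
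$$\mathcal E=\mathcal E(T,M)=\sqrt\kappa\,\Gamma(1+\gamma)\Big(\frac\pi{M\sqrt T}\Big)^\gamma,$$
so that $\mathcal E(T_n,(k-1)\log(1/\delta_n))=C_kv_n$.

We use the classical bounds $|j_\gamma(w)|\le e^{|\operatorname{Im}w|}$ and $j_\gamma(y)^2\le C(1+y)^{-2\gamma-1}$ for $y\ge0$. We also use the reproducing formula of de Branges' homogeneous spaces [9]. If $g$ is even, entire, of exponential type at most 1, and square integrable for $\mathrm d(y^{2\gamma})$, then
$$\int_0^\infty gj_\gamma\,\mathrm d(y^{2\gamma})=4^\gamma\Gamma(1+\gamma)^2g(0).$$
By Cauchy–Schwarz, $g(0)=1$ implies
$$\int_0^\infty|g|^2\,\mathrm d(y^{2\gamma})\ge4^\gamma\Gamma(1+\gamma)^2,\quad\text{with equality for }g=j_\gamma.\tag{14}$$

For $\tau>0$ define a measure $\tilde\rho$ on $[0,\infty)$ by
$$\tilde\rho([0,y])=\kappa^{-1}(\tau^2T)^\gamma\rho\big([0,T^{-1}\sinh^2(y/\tau)]\big).$$
By (10), this is at most $Cy^{2\gamma}e^{2y/\tau}$, and it tends to $y^{2\gamma}$ as $\tau,T\to\infty$.

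**Lemma A.2.** *The measure* (7) *has mass one, and $\int\theta^{-d}\,\mathrm d|\mu|\le Ce^MT^{-d}$ for each fixed $d\ge0$. As $T,M\to\infty$, $\int B_\mu^2\,\mathrm d\rho\sim\mathcal E^2$.*

*Proof.* The bound follows from $|G(u+i\pi/2)|\le Ce^{M-u^2}$. Since $G$ is even and real on $\mathbb R$, (7) can be written
$$\int\Psi\,\mathrm d\mu=\frac i\pi\int_{\mathbb R+i\pi/2}G(w)\,\Psi\Big(\frac{-T}{\sinh^2w}\Big)\coth w\,\mathrm dw.\tag{15}$$
Take $\Psi(\theta)=(1+\theta t)^{-1}$, where $Tt=\sinh^2w_0$ and $w_0\ge0$. The integrand becomes the odd function
$$G(w)\,\frac{\sinh w\cosh w}{\sinh^2w-\sinh^2w_0}.$$
Its residues in $|\operatorname{Im}w|\le\pi/2$ add up to $G(w_0)$. Hence $B_\mu(t)=G(w_0)$, and the mass is $B_\mu(0)=1$.

With $\tau=2M/\pi$ it follows that
$$\int B_\mu^2\,\mathrm d\rho=\kappa(\tau^2T)^{-\gamma}\int e^{-2y^2/\tau^2}j_\gamma(y)^2\,\mathrm d\tilde\rho(y).$$
An interval $[y,2y]$ with $y\ge1$ contributes at most $C/y$ to the last integral. We may therefore pass to the limit and apply the equality case of (14). ∎

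**Lemma A.3.** *Let $M\to\infty$ with $M=\mathrm O(\log T)$, and put $\Lambda=e^{4\sqrt M}/T$. Uniformly over signed measures $\mu$ on $[0,T]$ with mass one and $\|\mu\|\le e^M$,*
$$\int_{[0,\Lambda]}B_\mu^2\,\mathrm d\rho\ge(1-\mathrm o(1))\mathcal E^2.$$

*Proof.* Fix $0<\sigma_1<\sigma_0<\pi/2$. Put
$$\tau=M/\sigma_1,\qquad y_*=2\tau\sqrt M,\qquad G_\mu(w)=e^{-w^2}B_\mu(T^{-1}\sinh^2w).$$
The image of the strip $|\operatorname{Im}w|\le\sigma_0$ under $\sinh$ is the closed region between two branches of a hyperbola. It is star-shaped about zero and avoids $\pm i$. So $|1+t\sinh^2w|\ge c$ on the strip for $0\le t\le1$, and there
$$|G_\mu(w)|\le Ce^{M-(\operatorname{Re}w)^2}.$$
In particular, $G_\mu(y/\tau)=\mathrm o(1)$ uniformly for $y\ge y_*$.

Shifting the contour bounds the Fourier transform of $G_\mu$ at $t$ by $Ce^{M-\sigma_0|t|}$. Restrict the inversion integral to $[-\tau,\tau]$ and rescale. This gives an even entire function $g$ of type at most 1, real and bounded on $\mathbb R$, with
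$$\sup_{y\in\mathbb R}|g(y)-G_\mu(y/\tau)|\le Ce^{M-\sigma_0\tau}\to0.$$
Thus $g(0)\to1$. We claim that
$$\liminf\int_{[0,y_*]}G_\mu(y/\tau)^2\,\mathrm d\tilde\rho(y)\ge4^\gamma\Gamma(1+\gamma)^2.\tag{16}$$
It suffices to consider a subsequence along which these integrals are bounded.

For $y\le y_*$, (10) gives
$$\tilde\rho([0,y])=(\tau\sinh(y/\tau))^{2\gamma}\big(1+\mathrm O(\Lambda^{\eta/b})\big),$$
and $y_*\Lambda^{\eta/b}\to0$. Since $\sinh u/u$ increases on $(0,\infty)$,
$$\tilde\rho([y,y+1/4])\ge cy^{2\gamma-1}\quad\text{whenever }[y,y+1/4]\subset[1/4,y_*].\tag{17}$$

The function $g_1(y)=(g(y)-g(0))/y$ has type at most 1 and vanishes at $\pm\infty$. Let $Q$ be its maximum modulus on $\mathbb R$, attained at some $y_0\ge0$. Bernstein's inequality gives $|g_1|\ge Q/2$ on $[y_0+1/4,y_0+1/2]$. If $Q\ge100$, then on this interval
$$|G_\mu(y/\tau)|\ge Qy/2-2\ge Qy/4>1.$$
The interval must then lie in $[1/4,y_*]$. By (17), it contributes at least $cQ^2$ to the integral in (16). Hence $Q$ is bounded.

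It follows that $|g(w)|\le2+C|w|e^{|\operatorname{Im}w|}$ on $\mathbb C$. A subsequence converges locally uniformly to an even function of type at most 1, equal to 1 at zero. Passing to the limit on bounded intervals and using (14) proves (16). Since $e^{-w^2}\le1$ on $\mathbb R$,
$$\int_{[0,\Lambda]}B_\mu^2\,\mathrm d\rho\ge(1-\mathrm o(1))(2\sigma_1/\pi)^{2\gamma}\mathcal E^2.$$
Now let $\sigma_1\uparrow\pi/2$. ∎

### A.3. The upper bound

Fix a small $\varepsilon>0$, take $T$ and $M$ as in (8), and put $r_\theta=\mathbb E_\theta r(X)$.

**Lemma A.4.** *Uniformly on $\mathcal P_k$ and for $0<\theta\le T$, we have $\mathbb E|\hat r_\theta-r_\theta|\le Cn^{-c}$.*

*Proof.* The quantity $I=\ell(\theta)-\theta\ell'(\theta)$ increases with $\theta$. By (11), $e^I\le n^{\omega'}$ for some $\omega'<\omega$ and all large $n$.

Let $Z$ be either $1$ or $Y-r_\theta$, so that $\mathbb E_\theta Z^2\le C$. For a small $t>0$ put
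$$Z'=WZ\,\mathbf 1\{\theta|S-\ell'(\theta)|\le t\log n,\ |Z|\le n^t\}.$$
For $|u|\le1/2$, Taylor's formula and (11) give
$$\log\mathbb E_\theta e^{u\theta(S-\ell'(\theta))}=\ell(\theta)-\ell(\theta-u\theta)-u\theta\ell'(\theta)\le Cu^2\log n.$$
The Chernoff and Cauchy–Schwarz inequalities then yield $\mathbb E|WZ-Z'|\le Cn^{-c}$.

We have $|Z'|\le n^{2t}e^I$, and $Z'$ vanishes outside the ball $\{\theta S\le\theta\ell'(\theta)+t\log n\}$. On this ball $W\ge n^{-t}e^I$, so its probability is at most $n^te^{-I}$. Let $L=\lceil n^{1/(a+1)}\rceil$. By (5), a sum $\Xi$ of at most $L$ consecutive $Z_i'$ satisfies
$$\mathbb E\Xi^2\le L^2Q,\qquad Q=Cn^{6t}\big(e^I/L+e^{(1-\nu)I}\big).$$

Cut the sample into blocks of length $L$, and treat odd and even blocks separately. Let $\mathcal F$ be generated by the earlier blocks of the same parity. The covariance inequality $|\operatorname{Cov}(\Xi_0,\Xi)|\le C\alpha^{1/2}\|\Xi_0\|_\infty\|\Xi\|_2$ (see [13]) gives
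$$\|\mathbb E[\Xi\mid\mathcal F]-\mathbb E\Xi\|_1\le CL\sqrt{Q\alpha(L)}.$$
The differences $\Xi-\mathbb E[\Xi\mid\mathcal F]$ are orthogonal. Since $\alpha(L)\le HL/n$, we obtain
$$\Big(\mathbb E\Big|\frac1n\sum_i(Z_i'-\mathbb EZ')\Big|\Big)^2\le\frac{CQL}n\le Cn^{6t}\big(n^{\omega'-1}+n^{(1-\nu)\omega'-a/(a+1)}\big).$$
Both exponents in the parentheses are negative. For small $t$, therefore, $n^{-1}\sum W_i-1$ and $n^{-1}\sum W_i(Y_i-r_\theta)$ are $\mathrm O(n^{-c})$ in $\mathbb L^1$. Take their ratio on $\{n^{-1}\sum W_i\ge1/2\}$ in the form $\sum W_i(Y_i-r_\theta)/\sum W_i$. On the complement, use the clipping and $|r_\theta|\le C$. ∎

We next bound the bias $\int r_\theta\,\mathrm d\mu-r(x)$ by expanding $r$ at $x$ to order $\underline k$. The constant term cancels because $\mu$ has mass one.

*The linear term.* It equals $-\sum_jDr(x)[e_j]\,x_jB_\mu(\lambda_j)$. By Lemma A.2 its modulus is at most $(1+\mathrm o(1))\mathcal E$.

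*The remainder.* If $|\arg\zeta|\le\pi-2\sigma$ with $0<\sigma\le\pi/2$, then $|1+\zeta\lambda_j|\ge(1+|\zeta|\lambda_j)\sin\sigma$. By the equivalence of Gaussian moments, for fixed $d>0$,
$$\mathbb E\|V_\zeta\|^d\le C\sigma^{-d}|\zeta|^{-d\gamma/2}.\tag{18}$$
The remainder thus contributes at most
$$C\int\theta^{-k\gamma/2}\,\mathrm d|\mu|\le C\delta_n^ke^M=C\delta_n^{1+\varepsilon(k-1)}=\mathrm o(\mathcal E).$$

*The terms of degree $2\le l\le\underline k$.* Complexify $D^lr(x)$. The function $\Psi(\zeta)=\mathbb E\,D^lr(x)[V_\zeta,\dots,V_\zeta]$ is holomorphic off $(-\infty,0]$. Let $w=u+i\sigma$ with $0<\sigma\le\pi/2$. Then $\arg\sinh w\in[\sigma,\pi-\sigma]$, so $\zeta=-T/\sinh^2w$ satisfies
$$|\arg\zeta|\le\pi-2\sigma,\qquad|\zeta|\ge T/\cosh^2u.$$
By (18), the contour in (15) can be lowered to $\sigma=1/M$. There $|G(w)|\le Ce^{-u^2}$ and $|\coth w|\le CM$. Hence
$$\Big|\int\Psi\,\mathrm d\mu\Big|\le CM^{l+1}\delta_n^l=\mathrm o(\mathcal E).$$

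The bias is therefore at most $(1+\mathrm o(1))(1-\varepsilon)^{-3\gamma/2}C_kv_n$, uniformly on $\mathcal C_k$. Since $\|\mu\|$ is bounded by a power of $\log n$, Lemma A.4 and Markov's inequality give
$$\mathbb P\Big(\Big|\tilde r_k-\int r_\theta\,\mathrm d\mu\Big|>n^{-c}\Big)\le Cn^{-c}.$$
Letting $\varepsilon\to0$ slowly proves Corollary 4.1(i). As $|\tilde r_k|$ is bounded by a power of $\log n$, the upper bound in Theorem 3.1(i) follows for every $q$. Independent samples satisfy (5) with $\nu=1$, so they are covered with $\omega=1$. ∎

### A.4. The lower bound

Fix a small $\varepsilon>0$ and put
$$h_0=\sqrt{1-\varepsilon}\,\delta_n,\qquad T=(1+2\varepsilon)(1-2\varepsilon)^{-1/\gamma}T_n,\qquad M=(1+\varepsilon)(k-1)\log(1/\delta_n).$$
Let $\vartheta=(1-\varepsilon)\mathcal E(T,M)$, and let $\Lambda$ be as in Lemma A.3. The ratio $\vartheta/(C_kv_n)$ does not depend on $n$, and it tends to 1 as $\varepsilon\to0$.

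*Step 1: an affine operator with small $R$.* For large $n$ there is $\beta$, with $\|\beta\|\le1$ and supported on $\{j:\lambda_j\le\Lambda\}$, such that $U=\vartheta+\langle\beta,\cdot-x\rangle$ satisfies
$$\sup_{[0,T]}|R|<\mathcal Ee^{-M}\le\delta_n^{k+\varepsilon(k-1)}.\tag{19}$$
Suppose not. In $C[0,T]$, separate the constant $\vartheta$ from the open $\mathcal Ee^{-M}$-neighbourhood of the convex set of functions $\theta\mapsto\sum_j\beta_jx_j/(1+\theta\lambda_j)$. This gives a nonzero signed measure $\mu$ with
$$\vartheta\,\mu([0,T])\ge\Big(\int_{[0,\Lambda]}B_\mu^2\,\mathrm d\rho\Big)^{1/2}+\mathcal Ee^{-M}\|\mu\|.$$
Its mass is positive, so we may normalise it to one. Then $\|\mu\|\le e^M$, and the square root is at most $(1-\varepsilon)\mathcal E$. This contradicts Lemma A.3.

For this $U$ we also have $R^*\le\vartheta+\sqrt{2\rho([0,\Lambda])}\to0$.

*Step 2: the conditional mean is small in Hölder norm.* Let $0<\theta\le T/(1+\varepsilon)$. On the disc $|\zeta-\theta|\le\varepsilon\theta$ we have $|R|\le1$, and (19) holds on its real diameter. In each half-disc, the harmonic measure of the diameter tends to 1 at the centre. The two-constants theorem therefore gives $\varepsilon_1\in(0,1/2)$, independent of $n$ and $\theta$, such that
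$$|R(\zeta)|\le\delta_n^{k+\varepsilon(k-1)/2}\quad\text{for }|\zeta-\theta|\le3\varepsilon_1\theta.$$

Choose fixed small $c,\bar s>0$ such that $|z(s')-z(s)|\le\varepsilon_1z(s)$ whenever $0<s\le\bar s$ and $|s'-s|\le cs$. If also $s\ge(1-2\varepsilon)s_n$, then $z(s)\le T/(1+\varepsilon)$ for large $n$. By (12) with $t=\varepsilon_1$,
$$|m(s')|\le C\delta_n^{k+\varepsilon(k-1)/2}+CR^*e^{-cs^{-1/(b-1)}}\le\mathrm o(1)\,s^{k/2},$$
uniformly in $s$ and $s'$. Cauchy's estimates give, for every fixed $l\ge0$,
$$|m^{(l)}(s)|\le\mathrm o(1)\,s^{k/2-l}.$$
By the part of Lemma A.1 on compact sets, this holds uniformly from $(1-2\varepsilon)s_n$ up to any fixed bound.

Let $\chi$ be smooth, equal to 0 below $1-2\varepsilon$ and to 1 above $1-\varepsilon$. Define
$$\Delta(\xi)=\chi(s/s_n)\,m(s),\qquad s=\|\xi-x\|^2/2.$$
This function vanishes near $x$. By the chain rule, uniformly on bounded sets,
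$$\|D^l\Delta(\xi)\|\le\mathrm o(1)\,\|\xi-x\|^{k-l},\qquad0\le l\le\underline k+1.\tag{20}$$

*Step 3: the operators.* Choose a smooth compactly supported $\psi_0:[0,\infty)\to[0,1]$, equal to 1 on $[0,1]$, with $|t\psi_0'(t)|\le\varepsilon$. For a large fixed $\varrho$ put $\psi(\xi)=\psi_0(\|\xi-x\|/\varrho)$, and define
$$r_*=(1-2\varepsilon)\psi\,(U-\Delta),\qquad r_0=-(1-2\varepsilon)U,\qquad r_1=r_0+2r_*.$$
Since $\psi$ is radial,
$$r_*(x)=(1-2\varepsilon)\vartheta,\qquad\mathbb E[r_*(X)\mid S]=0\ \text{ on }\{\|X-x\|>h_0\}.\tag{21}$$

We check that $\pm r_*$, $r_0$ and $r_1$ belong to $\mathcal C_k$ for large $n$. The product $\psi\Delta$ has bounded support and satisfies (20). All its norms in (3) are therefore $\mathrm o(1)$. For the Hölder constant, use $l=\underline k$ when $\|\xi-\xi'\|\ge\|\xi-x\|/2$, and the mean value theorem with $l=\underline k+1$ otherwise.

By scaling, the derivatives of $\psi U$ of order $l\ge2$ are $\mathrm O(\varrho^{1-l})+\mathrm o(1)$, and its Hölder constant is $\mathrm O(\varrho^{1-k})+\mathrm o(1)$. These are small when $\varrho$ is large. Finally, $|2\psi-1|\le1$ and $|U|\,\|D\psi\|\le\varepsilon+\mathrm o(1)$. All four gradients thus have norm at most $(1-2\varepsilon)(1+2\varepsilon+\mathrm o(1))\le1$.

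Each of the four operators also satisfies, uniformly on $E$,
$$|r(\xi)|\le|\langle\beta,\xi\rangle|+\mathrm o(1).\tag{22}$$

*Step 4: the curves.* Let $P_{\rm in}$ and $P_{\rm out}$ be the laws of $X$ given $\|X-x\|\le h_0$ and given $\|X-x\|>h_0$. By (6), $F_0=F(h_0)=\mathrm o(n^{-\omega})$. We construct an admissible design whose first $n$ terms are within $\mathrm o(1)$ of $P_{\rm out}^{\otimes n}$ in total variation. If $\omega=1$, independent curves will do.

Suppose $\omega<1$. Put $L=n^{1/(a+1)}$ and $p_0=F_0^{1-\nu}=\mathrm o(L^{-a})$. Let $(\iota_i)$ be a stationary Markov chain on $\{0,1\}$. At each step it is redrawn from the Bernoulli law of mean $p_0$ with probability $1/L$, and is otherwise unchanged. Given the chain, draw the $X_i$ independently:

- from $P_{\rm out}$ if $\iota_i=0$;
- from $F_0^\nu P_{\rm in}+(1-F_0^\nu)P_{\rm out}$ if $\iota_i=1$.

Since $p_0F_0^\nu=F_0$, each $X_i$ has the prescribed Gaussian law. Each response will be generated from its own $X_i$ with independent randomness. A covariance between past and future events is then a covariance between $[0,1]$-valued functions of $\iota_0$ and $\iota_i$. For large $n$ this gives
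$$\alpha(i)\le p_0e^{-i/L}\le Cp_0L^ai^{-a}\le Hi^{-a}.$$
Conditioning on the chain also gives
$$\mathbb P(D_i\le h,D_j\le h)\le F(h)^2+p_0F_0^{2\nu}\min\{1,F(h)/F_0\}^2\le2F(h)^{1+\nu}.$$
So (5) holds. The chain visits 1 by time $n$ with probability at most $p_0(1+n/L)\to0$, which gives the required approximation.

*Step 5: the responses.* If $|r(X_i)|\le1/2$, let $Y_i=\pm1/2$ with probabilities $1/2\pm r(X_i)$. Otherwise let $Y_i=r(X_i)$. Then $|\epsilon_i|\le1$, and (4) holds.

Let $(r,r')$ be one of the pairs $(r_0,r_1)$, $(0,r_*)$ and $(0,-r_*)$. Let $\mathcal B$ be the event $\max(|r(X)|,|r'(X)|)>1/2$. For a test function $0\le\varphi\le1$, the two values of $\mathbb E[\varphi(S,Y)\mid X]$ differ, outside $\mathcal B$, by
$$(r-r')(X)\,\big(\varphi(S,1/2)-\varphi(S,-1/2)\big).$$
By (21), this expression has mean zero under $P_{\rm out}$. When $X\sim P_{\rm out}$, the total variation distance between the two laws of $(S,Y)$ is therefore at most
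$$C\,\mathbb E\big[(1+|r-r'|(X))\mathbf 1_{\mathcal B}\big]\le Ce^{-c/\Lambda}=\mathrm o(1/n).$$
Here we used (22), $\operatorname{Var}\langle\beta,X\rangle\le\Lambda$, and $1/\Lambda=(\log n)^{b-\mathrm o(1)}$ with $b>1$. By Step 4, the two laws of $(D_i,Y_i)_{i\le n}$ are at total variation distance $\mathrm o(1)$.

For the pair $(r_0,r_1)$, apply Minkowski's inequality under the minimum of these two laws. Since $r_0$ is affine,
$$\mathcal R_n(\tilde r,\infty)+\mathcal R_n(\tilde r,k)\ge(1-\mathrm o(1))\,2r_*(x).$$
Letting $\varepsilon\to0$ proves Theorem 3.1(ii). The lower bound in (i) follows because $\mathcal P_\infty\subset\mathcal P_k$.

The other two pairs show that, under $r=0$, the interval of Corollary 4.1(ii) contains both $r_*(x)$ and $-r_*(x)$ with probability at least $1-2\alpha_0-\mathrm o(1)$. Taking $\varepsilon$ small proves that statement. ∎

### A.5. Proof of Proposition 3.2

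Use the design of Step 4, and now put
$$T=(1-2\varepsilon)^{-1/\gamma}T_n,\qquad N^2=\sum_j\frac{x_j^2}{(1+T\lambda_j)^2},\qquad\beta_j=\frac{-x_j}{N(1+T\lambda_j)}.$$
Then $\|\beta\|=1$, and $N^2\sim(1-2\varepsilon)\delta_n^2/(b+1)$ by (11). For $U=\langle\beta,\cdot-x\rangle$ we have $R\ge N$ on $[0,T]$ and $R^*=\mathrm O(\delta_n)$.

By Cauchy's estimate, the supremum in (12) is at most $CtR^*$ for real $s$. Since $t$ is arbitrary and $h_n\to0$,
$$m(s)\ge N-\mathrm o(\delta_n)\quad\text{uniformly for }h_0^2/2\le s\le h_n^2/2.$$

Take $r=U-1$, with independent random signs as noise. Given all the distances, $U(X_i)$ has mean $m(D_i^2/2)$. With probability tending to one, all $D_i$ exceed $h_0$. On that event the conditional bias of $\hat r(x)$ is at least $N-\mathrm o(\delta_n)$; it equals 1 if the denominator vanishes. Apply Jensen's inequality and let $\varepsilon\to0$. ∎

### A.6. Proof of Theorem 5.1

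Necessity follows from Theorem 3.1(ii) and $\mathcal P_\infty\subset\mathcal P_l$.

Assume (9). If $k\le l$, an operator in $\mathcal C_l$ satisfies (3) for $k$ with $2H$ in place of $H$. Apply Corollary 4.1(i) with this constant to each $k_j$. Let $J_n\le\log n$ increase to the cardinality of $\mathcal K$ so slowly that the corollary holds for all $j\le J_n$ with a common $\varepsilon_n\to0$. Put $v_n'=(1+\varepsilon_n)v_n$ and, for $i\le J_n$,
$$\mathcal I_i=[-H,H]\cap\bigcap_{j\le i}\big[\tilde r_{k_j}-C_{k_j}v_n',\ \tilde r_{k_j}+C_{k_j}v_n'\big].$$
If $y\in\mathcal I_i$ and $y'\in\mathcal I_j$ with $i\le j$, then both points lie in $\mathcal I_i$. By (9),
$$|y-y'|\le2C_{k_i}v_n'\le(c_{k_i}+c_{k_j})v_n'.$$
Consider the intervals $[y-c_{k_i}v_n',\,y+c_{k_i}v_n']$ for $i\le J_n$ and $y\in\mathcal I_i$, together with $[-H,H]$. They are compact and meet pairwise, so their intersection is a nonempty interval. Let $\tilde r$ be its midpoint. It is distance-based and bounded by $H$.

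Fix $i$. For large $n$, uniformly on $\mathcal P_{k_i}$, we have $r(x)\in\mathcal I_i$ except with probability at most $ie^{-\sqrt{\log n}}=\mathrm o(v_n^q)$. When $r(x)\in\mathcal I_i$, the construction gives $|\tilde r-r(x)|\le c_{k_i}v_n'$. Hence $\mathcal R_n(\tilde r,k_i)\le(c_{k_i}+\mathrm o(1))v_n$. ∎

## References

[1] M. Birke, T. Greger, Bias reduction for nonparametric estimators applied to functional data analysis, arXiv:2511.16389, 2025.

[2] T.T. Cai, M.G. Low, On adaptive estimation of linear functionals, Ann. Statist. 33 (2005) 2311–2343.

[3] M.D. Cattaneo, R. Titiunik, R. Yu, Estimation and inference in boundary discontinuity designs: distance-based methods, arXiv:2510.26051, 2025.

[4] J. Chowdhury, P. Chaudhuri, Convergence rates for kernel regression in infinite-dimensional spaces, Ann. Inst. Statist. Math. 72 (2020) 471–509.

[5] L. Delsol, CLT and $\mathbb L^q$ errors in nonparametric functional regression, C. R. Acad. Sci. Paris, Ser. I 345 (2007) 411–414.

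[6] D.L. Donoho, Statistical estimation and optimal recovery, Ann. Statist. 22 (1994) 238–270.

[7] F. Ferraty, A. Mas, P. Vieu, Nonparametric regression on functional data: inference and practical aspects, Aust. N. Z. J. Stat. 49 (2007) 267–286.

[8] A. Goldenshluger, A. Nemirovski, On spatially adaptive estimation of nonparametric regression, Math. Methods Statist. 6 (1997) 135–170.

[9] J.J. Holt, J.D. Vaaler, The Beurling–Selberg extremal functions for a ball in Euclidean space, Duke Math. J. 83 (1996) 203–248.

[10] O.V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, Theory Probab. Appl. 35 (1990) 454–466.

[11] M.A. Lifshits, On the lower tail probabilities of some random series, Ann. Probab. 25 (1997) 424–442.

[12] A. Mas, Lower bound in regression for functional data by representation of small ball probabilities, Electron. J. Stat. 6 (2012) 1745–1778.

[13] E. Rio, Théorie asymptotique des processus aléatoires faiblement dépendants, Springer-Verlag, Berlin, 2000.
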